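\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\renewcommand \b {\mathbf{b}}
\renewcommand \v {\mathbf{v}}
\renewcommand \o {\mathbf{o}}
\newcommand \x {\mathbf{x}}
\newcommand \one {\mathbf{1}}
\newcommand \zero {\mathbf{0}}
\newcommand \SW {\mathrm{SW}}
\newcommand \EW {\mathrm{EW}}
\newcommand \OPT {\mathrm{OPT}}
\DeclareMathOperator{\E}{\mathbb{E}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Tight Efficiency Bound for\\
Proportional Allocation with Subadditive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main result of
Christodoulou, Sgouritsa and Tang on the \emph{proportional allocation
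mechanism}. For monotone subadditive valuations, its Price of Anarchy
(PoA) is exactly $2$, over coarse correlated equilibria and over
Bayesian Nash equilibria with independent valuations. A single
inequality gives both upper bounds. Next, we show that no
\emph{simple} mechanism does better. The proof uses no communication
complexity, and covers exact equilibria and finite action spaces of any
size. For \emph{scale-free} mechanisms, two equal bids on one resource
give the lower bound of $2$. This profile is always an
$\epsilon$-equilibrium, and it is exact if bidding below a tie strictly
lowers one's share. The original proof uses this condition implicitly,
and we show that it cannot be dropped. Finally, for subadditive agents
with budgets, we show that the coarse correlated PoA of proportional
allocation with respect to effective welfare is exactly $8/3$, which
corrects the previously stated bound of $2.618$.
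\end{abstract}

\section{Introduction}

Bandwidth and other divisible resources often have to be shared among
agents whose preferences are private. In the \emph{proportional
allocation mechanism} of Kelly~\cite{Kelly97}, each agent pays an
amount of her choice towards each resource, and the resource is split
in the ratio of these payments. Strategic bidding causes a loss of
welfare, which is measured by the Price of Anarchy (PoA)~\cite{KP99}.
For concave valuations and pure equilibria, Johari and
Tsitsiklis~\cite{JT04} bounded the PoA by $4/3$.

Christodoulou, Sgouritsa and Tang~\cite{CST15} considered monotone
subadditive valuations over many resources. Their main result
\cite[Section~4]{CST15} has three parts: the PoA is at most $2$ for
coarse correlated equilibria and for Bayesian Nash equilibria with
independent valuations; no \emph{simple} mechanism does better; and no
\emph{scale-free} mechanism does better. We give a simpler proof of
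each part.

Their upper bound builds a deviation for each agent out of the optimal
allocation and her opponents' bids. A Bayesian agent does not know that
allocation, so a second argument has her sample fictitious valuations
for the others. We instead use one price vector, common to all agents
and types, and bound the value of \emph{every} bundle in terms of it.
The optimum enters only at the end, no valuations are resampled, and
the two equilibrium concepts have the same proof
(Theorem~\ref{thm:upper}). We keep one idea of the original, the
exchange of two independent copies of the prices, which is due to
Feldman et al.~\cite{FFGL13}.

The largest saving is in the lower bounds. For simple mechanisms, the
proof in \cite{CST15} rests on two substantial theorems: Nisan's
communication lower bound~\cite{Nis02}, and Roughgarden's transfer of
such bounds to equilibria~\cite{Rou14}. It applies only to approximate
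equilibria. We need neither theorem. A mechanism with finitely many
actions misses some split $(s,1-s)$ of a resource, and we let every
pair of agents demand exactly that split (Theorem~\ref{thm:simple}).
The conclusion is also stronger, since it holds for exact equilibria
and for finite action spaces of any size.

For scale-free mechanisms, \cite{CST15} constructs a mixed equilibrium
from two tailored bid distributions, fixes a tie-breaking rule, and
lets the number of resources grow. We use two equal bids on one
resource (Theorem~\ref{thm:scalefree}). To obtain an exact equilibrium,
both proofs use that bidding below a tie strictly lowers one's share.
The definition in \cite{CST15} omits this condition, and their statement
is false without it (Remark~\ref{rem:strict}), so we make it explicit.
Proportional allocation satisfies it.

Finally, our form of the upper bound extends easily to subadditive
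agents with budgets. There the coarse correlated PoA with respect to
effective welfare is exactly $8/3$ (Theorem~\ref{thm:budget}). In
particular, the bound of $2.618$ stated for this setting in
\cite[Section~5]{CST15} does not hold. We do not revisit the separate
results of \cite{CST15} on concave valuations and on polyhedral
environments.

{\bf Related Work.}
Syrgkanis and Tardos~\cite{ST13} bounded the coarse correlated and
Bayesian PoA by $3.73$ for lattice submodular valuations. Caragiannis
and Voudouris~\cite{CV14} obtained $2$ for one resource and concave
valuations, charging each deviation to the expected total bid. We also
use their observation that a deviation which exceeds the budget does no
harm to the analysis.

For simultaneous auctions of indivisible goods, the argument of
\cite{FFGL13} has been recast by Nguyen~\cite{Ngu17} as the
construction of a dual solution, and by Cai, Chen and Wu~\cite{CCW23}
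as an inequality for every bidder and bundle. Lemma~\ref{lem:bundle} is
the counterpart of these formulations for proportional allocation.
Kroll, Sch\"afer and Tsikiridis~\cite{KST26} study such auctions with
budgets.

Obtaining subadditivity by keeping all values within a factor of two is
a standard device; see \cite{DNS10,CST15}. That exact efficiency with
divisible goods requires a continuum of messages is a classical theme;
see \cite{NS06} and its references. The unreachable jump in value at
the full resource, used in Theorem~\ref{thm:scalefree}, comes from an
example for the proportional rule in \cite[Section~6]{CST15}.

\section{Preliminaries}

We have $n$ agents and one unit of each of $m$ divisible resources. An
\emph{allocation} $\x=(x_1,\dots,x_n)$ consists of bundles
$x_i\in[0,1]^m$ with $\sum_i x_i\le\one$. Inequalities, products and
quotients of vectors are coordinatewise. We write $y\cdot z$ for the
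inner product and $|a|=\sum_j a_j$. A \emph{valuation} is a
non-decreasing function $v:[0,1]^m\to\mathbb{R}_{\ge0}$ with
$v(\zero)=0$. As usual, functions under an expectation are assumed to
be measurable.

\begin{definition}
A valuation $v$ is \emph{subadditive} if $v(y+z)\le v(y)+v(z)$ whenever
$y$, $z$ and $y+z$ are bundles.
\end{definition}

\begin{remark}\label{rem:two}
A valuation that takes values in $[c,2c]$ on all non-zero bundles is
subadditive, because $v(y+z)\le 2c\le v(y)+v(z)$ for $y,z\ne\zero$.
\end{remark}

In the proportional allocation mechanism, agent $i$ bids a vector
$b_i\in\mathbb{R}^m_{\ge0}$, pays $|b_i|$, and receives
$x_i(\b)=b_i/\sum_k b_k$. A resource with no positive bid is divided by
an arbitrary fixed rule. Her utility is $u_i(\b)=v_i(x_i(\b))-|b_i|$.

{\bf Nash Equilibrium.}
For fixed valuations, a random bid profile $\b$ is a \emph{coarse
correlated equilibrium} if $\E[u_i(\b)]\ge\E[u_i(a,\b_{-i})]$ for every
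agent $i$ and fixed bid $a$. It is a \emph{mixed} Nash equilibrium if
the bids are also independent, and a \emph{pure} one if they are
deterministic. An \emph{$\epsilon$-equilibrium} allows deviations to
gain up to $\epsilon$. In the Bayesian setting the valuations are
independent random variables, and each agent bids according to her own
valuation and private randomness. A \emph{Bayesian Nash equilibrium}
satisfies the same inequality conditionally on each $v_i$.

Let $U_i(v_i)$ be the expected equilibrium utility of agent $i$ when
her valuation is $v_i$. Coarse correlated and Bayesian Nash equilibria
both satisfy
\begin{equation}\label{eq:nash}
\E_{\b}\big[v_i(x_i(a,\b_{-i}))\big]\le U_i(v_i)+|a|
\qquad\text{for all $i$, $v_i$ and $a\ge\zero$},
\end{equation}
where $v_i$ is held fixed and $\b$ has its \emph{unconditional}
distribution. In the first case this is the definition. In the second,
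it holds because $\b_{-i}$ is independent of $v_i$. Taking $a=\zero$
shows that $U_i(v_i)\ge0$.

{\bf Price of Anarchy (PoA).}
The \emph{social welfare} is $\SW(\x)=\sum_i v_i(x_i)$, and $\OPT(\v)$
is its supremum over allocations. We abbreviate $\SW(\x(\b))$ to
$\SW(\b)$. The PoA of a class of equilibria is the supremum of
$\E[\OPT(\v)]/\E[\SW(\b)]$ over all instances, with any $n$ and $m$,
and all their equilibria in the class. These notions apply to other
mechanisms as well, with utility equal to value minus payment.

\section{Subadditive Valuations}

We prove the upper bound first and then the two lower bounds.
Theorems~\ref{thm:upper} and~\ref{thm:scalefree} together show that the
pure, mixed, coarse correlated and Bayesian PoA of proportional
allocation with subadditive valuations all equal $2$.

\subsection{Upper bound}

The following lemma concerns one buyer who faces a random vector $p$ of
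competing bids. If no bid earns her more than $U$, then no bundle is
worth more than twice the sum of $U$ and its expected price.

\begin{lemma}\label{lem:bundle}
Let $v$ be a subadditive valuation, and let $p$ be a random vector in
$(0,\infty)^m$ with finite mean. Suppose that
\begin{equation}\label{eq:hyp}
\E\left[v\left(\frac{a}{a+p}\right)\right]\le U+|a|
\qquad\text{for all } a\ge\zero .
\end{equation}
Then $v(z)\le 2U+2\,z\cdot\E[p]$ for every bundle $z$.
\end{lemma}

\begin{proof}
Let $p'$ be an independent copy of $p$. The bundles $zp'/(p'+p)$ and
$zp/(p'+p)$ sum to $z$ and have the same distribution. Hence
\[
v(z)\le 2\E\left[v\left(\frac{zp'}{p'+p}\right)\right]
\le 2\E\left[v\left(\frac{zp'}{zp'+p}\right)\right]
\le 2U+2\,z\cdot\E[p].
\]
The first step is subadditivity, the second is monotonicity with
$z\le\one$, and the third is \eqref{eq:hyp} for $a=zp'$, averaged over
$p'$.
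\end{proof}

\begin{theorem}\label{thm:upper}
With subadditive valuations, proportional allocation satisfies
$\E[\OPT(\v)]\le2\E[\SW(\b)]$ in every coarse correlated equilibrium,
and in every Bayesian Nash equilibrium with independent valuations.
\end{theorem}

\begin{proof}
We may assume that $\E[\SW(\b)]$ is finite. Since $U_i\ge0$, the
expected bids are then finite too. Fix $\eta>0$ and let
$p=\eta\one+\sum_k b_k$; the term $\eta\one$ only serves to avoid
division by zero. Since $x_i(a,\b_{-i})\ge a/(a+p)$, condition
\eqref{eq:nash} implies \eqref{eq:hyp} with $v=v_i$ and $U=U_i(v_i)$.
So
\[
v_i(z)\le 2U_i(v_i)+2\,z\cdot\E[p]
\qquad\text{for all $i$, $v_i$ and $z$.}
\]
Summing over the bundles of any allocation gives
$\OPT(\v)\le 2\sum_iU_i(v_i)+2\E[|p|]$ for every profile $\v$. Welfare
is the sum of utilities and payments, so the right side has expectation
$2\E[\SW(\b)]+2m\eta$. Now let $\eta\to0$.
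\end{proof}

\subsection{Simple mechanisms lower bound}

Here a mechanism is any map from action profiles to allocations and
payments, possibly randomized with finite expected payments. It is
\emph{simple} if the number of actions of each agent is
sub-doubly-exponential in $m$~\cite{Rou14,CST15}. We use only that this
number is finite.

\begin{theorem}\label{thm:simple}
Let $n\ge2$ and $m\ge\binom n2$. For every mechanism with finite action
spaces, there are subadditive valuations with values in $\{0,1,2\}$ for
which the optimal welfare is $2n$, while every action profile has
expected welfare at most $n+1$. Hence every simple mechanism has PoA at
least $2$, over exact as well as over $\epsilon$-mixed Nash equilibria.
\end{theorem}

\begin{proof}
Choose $s\in(0,1)$ such that, at every action profile, the probability
that some agent receives exactly $s$ of some resource is zero. Such an
$s$ exists because each of the finitely many shares $x_{ij}(\b)$ takes
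at most countably many values with positive probability.

Reserve a different resource for each pair of agents $i<k$. Let $\o$ be
the allocation that gives $s$ of this resource to $i$ and $1-s$ to $k$,
for each pair, and allocates nothing else. Define
\[
v_i(x)=\begin{cases}
0,& x=\zero,\\
2,& x\ge o_i,\\
1,& \text{otherwise.}
\end{cases}
\]
These valuations are subadditive by Remark~\ref{rem:two}, and
$\SW(\o)=2n$. If two agents $i<k$ both have value $2$, then $i$ holds
exactly $s$ of their reserved resource. This has probability zero, so
at every action profile the welfare is almost surely at most $n+1$.

The game is finite, so it has a mixed Nash equilibrium~\cite{Nash51},
which is also an $\epsilon$-equilibrium. The PoA is therefore at least
$2n/(n+1)$, which tends to $2$.
\end{proof}

\begin{remark}
The hard valuations of \cite{CST15} come from a family fixed in
advance, whereas our threshold $s$ depends on the mechanism. For a
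deterministic mechanism with $N$ action profiles, at most $nmN$ shares
occur. So $s$ can be a multiple of $1/(nmN+2)$, and then takes only
$O(\log(nmN))$ bits to write down.
\end{remark}

\subsection{Scale-free mechanisms lower bound}

A \emph{scale-free} mechanism~\cite{CST15} divides each resource
according to the bids on it, by a rule that is invariant under scaling
all these bids by a positive constant. An agent's share is
non-decreasing in her bid, and is positive if her bid is. She pays
$\sum_j q_i(b_{ij})$, where $q_i$ is continuous, non-decreasing and not
identically zero, with $q_i(0)=0$.

We call the mechanism \emph{strict at ties} if, for two agents and one
resource, $x_1(y,t)<x_1(t,t)$ and $x_2(t,y)<x_2(t,t)$ whenever
$0\le y<t$. Proportional allocation has this property. The proof in
\cite[Section~4.3]{CST15} uses it in asserting that an agent reaches
her share at a tie only if she bids at least as much as her opponent.

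\begin{theorem}\label{thm:scalefree}
With two subadditive agents and one resource, every scale-free
mechanism has PoA at least $2$ over pure $\epsilon$-equilibria, for
every $\epsilon>0$. If the mechanism is strict at ties, this holds over
exact pure equilibria, and hence over mixed ones.
\end{theorem}

\begin{proof}
Fix $\delta\in(0,1)$, and choose $t>0$ with $q_1(t),q_2(t)\le\delta$.
The shares $h_i=x_i(t,t)$ are both positive, so both are less than $1$.
Let $v_1(0)=v_2(0)=0$ and
\[
v_1(x)=\begin{cases}
1,& 0<x<h_1,\\
1+\delta,& h_1\le x<1,\\
2,& x=1,
\end{cases}
\qquad\qquad
v_2(x)=\begin{cases}
\delta,& 0<x<h_2,\\
2\delta,& h_2\le x\le 1.
\end{cases}
\]
Both are subadditive by Remark~\ref{rem:two}. The profile $(t,t)$ has
welfare $1+3\delta$, and the optimum is at least $2$.

No deviation from $(t,t)$ raises the deviator's value. Agent $2$
already has her maximum, and agent $1$ cannot obtain the whole resource
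while agent $2$ bids $t>0$. So a higher bid gains nothing, and a lower
bid saves at most $\delta$ in payment. Thus $(t,t)$ is an
$\epsilon$-equilibrium once $\delta\le\epsilon$. If the mechanism is
strict at ties, a lower bid also loses at least $\delta$ in value, so
the equilibrium is exact. Now let $\delta\to0$.
\end{proof}

\begin{remark}\label{rem:strict}
For exact equilibria, even mixed ones, strictness cannot be dropped.
Let agents pay their bids, and split each resource equally among those
who bid positively on it, or among all agents if nobody does. This
mechanism is scale-free. Halving a non-zero bid vector saves money and
leaves the allocation unchanged, so in a mixed Nash equilibrium all
bids are almost surely zero. Each agent could then obtain everything at
an arbitrarily small cost, so her value must already be $v_i(\one)$.
Thus every mixed Nash equilibrium of this mechanism is optimal.
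\end{remark}

\section{Budget Constraints}

We return to proportional allocation, with fixed valuations. Agent $i$
may now only submit bids with $|b_i|\le c_i$. As in \cite{CV14,CST15},
the \emph{effective welfare} of a possibly random allocation is
$\EW(\x)=\sum_i\min\{\E[v_i(x_i)],c_i\}$, and we compare an equilibrium
with the best deterministic allocation. We first extend
Lemma~\ref{lem:bundle} by using three copies of the prices.

\begin{lemma}\label{lem:three}
Under the assumptions of Lemma~\ref{lem:bundle}, every bundle $z$
satisfies $v(z)\le\frac83U+\frac53\,z\cdot\E[p]$.
\end{lemma}

\begin{proof}
Let $p_1,p_2,p_3$ be independent copies of the vector $p$, indexed
modulo $3$, and let $r_\ell=p_\ell/(p_\ell+2p_{\ell+1})$. By the
Cauchy--Schwarz inequality in each coordinate,
\[
r:=r_1+r_2+r_3\ \ge\
\frac{(p_1+p_2+p_3)^2}{\sum_\ell p_\ell(p_\ell+2p_{\ell+1})}=\one .
\]
So $v(z)\le\sum_\ell v(zr_\ell/r)\le\sum_\ell v(zr_\ell)$. For
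$a=zp_\ell/2$ we have $zr_\ell\le a/(a+p_{\ell+1})$. Taking
expectations and using \eqref{eq:hyp} gives
$v(z)\le3U+\frac32\,z\cdot\E[p]$. Add $2/3$ of this inequality to $1/3$
of the one in Lemma~\ref{lem:bundle}.
\end{proof}

\begin{theorem}\label{thm:budget}
For subadditive agents with budgets, the pure and the coarse correlated
PoA of proportional allocation with respect to effective welfare both
equal $8/3$.
\end{theorem}

\begin{proof}
Take a coarse correlated equilibrium and any allocation $\o$. Let
$p=\eta\one+\sum_kb_k$ as before. Write $Q_i=\E[|b_i|]\le c_i$ and
$W_i=\min\{U_i+Q_i,c_i\}$, so that the equilibrium has effective
welfare $\sum_iW_i$. The valuation $w_i=\min\{v_i,c_i\}$ is
subadditive, and it satisfies \eqref{eq:hyp} with $U=U_i$. For
$|a|\le c_i$ this follows from the equilibrium condition, and for
$|a|>c_i$ it follows from $w_i\le c_i$ and $U_i\ge0$. We claim that
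\[
w_i(o_i)\le\tfrac83W_i+\tfrac53\big(o_i\cdot\E[p]-Q_i\big).
\]
If $W_i=U_i+Q_i$, this follows from Lemma~\ref{lem:three}. If
$W_i=c_i$, the right side is at least $c_i$. Summing over the agents
gives $\EW(\o)\le\frac83\sum_iW_i+\frac53m\eta$, and we let $\eta\to0$.

For the lower bound, take one resource, three agents and
$0<\delta\le1/9$. Agents $1$ and $2$ have valuation $x/\delta$ and
budget $1$. Let $f(x)=(1+x)/(1-x)$, with $f(1)=\infty$. Agent $3$ has
budget $6$ and valuation
\[
v_3(0)=0,\qquad v_3(x)=\min_{k\in\{1,2,\dots\}}kf(x/k)\quad(x>0).
\]
This function is non-decreasing. It is subadditive because convexity of
$f$ gives $(k+l)f\big(\frac{x+y}{k+l}\big)\le kf(x/k)+lf(y/l)$. The
$k$th term of the minimum is at least $k$, and the second term is at
most $6$. Hence $v_3(x)=f(x)$ whenever $f(x)\le2$, and
\[
\lim_{x\to1}v_3(x)=\min_{2\le k\le6}\frac{k(k+1)}{k-1}=6 .
\]

The bids $(1,1,\delta)$ form a pure equilibrium. For agent $1$ or $2$,
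the derivative of the utility at a bid $y\in[0,1]$ is
$\frac{1+\delta}{\delta(y+1+\delta)^2}-1\ge\frac1{9\delta}-1\ge0$, so
bidding the whole budget is optimal. A bid $y$ gives agent $3$ value at
most $f(y/(y+2))=1+y$, and so utility at most $1$, with equality at
$y=\delta$. This equilibrium has effective welfare $3+\delta$. The
allocation $(\delta,\delta,1-2\delta)$ has effective welfare
$2+v_3(1-2\delta)$, which tends to $8$ as $\delta\to0$.
\end{proof}

\begin{remark}
Since $8/3>(3+\sqrt5)/2\approx2.618$, this example contradicts the
bound for subadditive agents in \cite[Section~5]{CST15}. The last step
of the deviation lemma there uses $v(\alpha z)\ge\alpha v(z)$, and is
applied with $\alpha=3-\sqrt5$. Subadditivity gives this inequality
when $1/\alpha$ is an integer, but not in general. The step is valid
for concave valuations.
\end{remark}

\end{document}
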